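# Weighted Matching Without Augmentation: A Short Proof of Two Time Bounds

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof that a minimum-cost perfect matching in a graph $G=(V,E)$ can be found in $O(|V|^3)$ time, and also in $O(|V||E|\log|V|)$ time, with linear storage in both cases. The graph is simple and has no isolated vertices. Costs are arbitrary reals, added, subtracted and compared at unit cost. The algorithm maintains a single blossom and enlarges it by two vertices at a time. It keeps no matching, performs no augmentations or dual adjustments, and has no variables for odd sets. Each enlargement computes one number per vertex, and computes it once.

## I. INTRODUCTION

Let $G=(V,E)$ be an undirected graph in which each edge $e$ has a real cost $c(e)$. A *matching* is a set of pairwise disjoint edges, and it is *perfect* if it covers $V$. The *minimum-cost perfect matching problem* asks for a perfect matching of least total cost, or for a report that none exists. We write $n=|V|$ and $m=|E|$. We assume that $G$ is simple, has no isolated vertices, and has $n$ even. (If either of the last two conditions fails, there is no perfect matching.) Additions, subtractions and comparisons take unit time.

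Ball and Derigs [1, Theorems 2 and 3] solve this problem in $O(n^3)$ time and in $O(nm\log n)$ time, with $O(n+m)$ storage. They use two implementations of Edmonds' algorithm [4], based on two different linear programs. The cubic time bound goes back to Gabow [5] and Lawler [11], and the other to Galil, Micali and Gabow [10]. Later treatments include [3, Section 5], [12] and [13, Chapter 26], and Gabow [7] obtains the better bound $O(nm+n^2\log n)$. In this paper we prove both results of Ball and Derigs by means of one simpler algorithm.

The treatments just cited maintain a partial matching, which they augment through nested blossoms. They also maintain dual variables for vertices and odd sets. In the fast versions these variables are represented by offsets, which must be corrected as blossoms change status. We dispense with all of this by keeping the whole of the processed graph as one blossom. The search then needs no matching and no blossom bases. Its arithmetic reduces to two formulas for priorities and one for new vertex values, and all of these are evaluated from numbers that never change during the search.

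In Section II we define blossoms by a vertex potential and prove, by counting, that a blossom yields optimal matchings. The closest earlier work is that of Gabow [6], who observed that Edmonds' algorithm ends with one spanning blossom on a factor-critical graph (see also [8, Section 10.1]), and of Cygan, Gabow and Sankowski [2], who recover blossoms by thresholding the reweighted costs used below. Our contribution is to make this structure the invariant of the algorithm.

Section III shows how to enlarge a blossom. Its three moves are Edmonds' grow, expand and shrink steps, and its analysis uses his dual adjustment, although the algorithm never carries that adjustment out. The use of priorities that stay constant is due to [1, 10].

Sections IV and V give two ways to select the next move. Their devices are known. Pruned edge lists come from earlier cubic implementations (see [5, 9]), the numbering that makes blossoms into intervals from [10], and the single queue of scheduled events appears in [3]. A standard static tree of minima takes the place of the splitting structures of [1, 3, 7, 10, 12]. The only outside fact we use is that a binary heap supports insertion and deletion of the minimum in logarithmic time. Section VI interprets the potential and treats changes of cost.

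## II. GENERAL FRAMEWORK

A *potential* is a real function $p$ on vertices. The *level* of an edge $uv$ under $p$ is
$$c_p(uv)=c(uv)+p(u)+p(v).$$

We define *$p$-blossoms* and their *heights* recursively. A single vertex is a $p$-blossom of height $-\infty$. Now let $B_1,\dots,B_k$ be disjoint $p$-blossoms, with $k\ge3$ odd, and let $e_i$ be an edge joining $B_i$ to $B_{i+1}$, with indices modulo $k$. Their union $B$ is a $p$-blossom of height $h$ if

* **(B1)** each $B_i$ has height at most $h$;
* **(B2)** each edge joining two different $B_i$ has level at least $h$, and $e_1,\dots,e_k$ have level exactly $h$.

We call the $B_i$ the *children* of $B$ and the $e_i$ its *ring*. A blossom is always stored with its children and ring, recursively. It has an odd number of vertices, contains $O(|B|)$ nested blossoms, and occupies $O(|B|)$ storage. If we add a constant $\sigma$ to $p$ on $B$, then $B$ remains a blossom and its height rises by $2\sigma$.

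For $v\in B$ we define a perfect matching $M(B,v)$ of $B-v$. It is empty if $B=\{v\}$. Otherwise, number the children around the ring so that $v\in B_1$, and put $v_1=v$. The edges $e_2,e_4,\dots,e_{k-1}$ cover exactly one vertex $v_i$ in each $B_i$ with $i\ge2$. Take these edges together with $M(B_1,v_1),\dots,M(B_k,v_k)$. Even if we find $B_1$ by searching through all of $B$, the whole recursion takes $O(|B|^2)$ time.

**Lemma 1.** If $B$ is a $p$-blossom and $v\in B$, then $M(B,v)$ is a minimum-cost perfect matching of the subgraph induced by $B-v$.

*Proof.* Fix a real $\lambda$. Among $B$ and the blossoms nested in it, let $X_1,\dots,X_r$ be the maximal ones of height at most $\lambda$. They partition $B$. An edge within $B$ of level at most $\lambda$ lies inside some $X_j$, because by (B2) the smallest blossom containing both its ends has height at most $\lambda$. Hence a matching within $B$ has at most
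$$\sum_j (|X_j|-1)/2 \tag{1}$$
edges of level at most $\lambda$.

The matching $M(B,v)$ attains (1). Indeed, for each $j$ it contains a matching of the form $M(X_j,x)$, whose edges have level at most $\lambda$ by (B1) and (B2).

This holds for all $\lambda$. So for each $i$, the $i$th smallest level in $M(B,v)$ is at most the $i$th smallest level in any other perfect matching of $B-v$. Thus $M(B,v)$ minimizes total level, which differs from total cost by the constant $\sum_{u\in B-v}p(u)$. ∎

To apply the lemma we enlarge $G$ to a graph $H$. Divide $V$ arbitrarily into pairs $a_i,b_i$, for $1\le i\le n/2$. Whenever $a_ib_i\notin E$, add it as an *artificial* edge of cost $K=1+\sum_{e\in E}|c(e)|$. Then add a vertex $s$, joined to every other vertex at cost $0$. The graph $H$ has $O(m)$ edges. A perfect matching of $H-s$ that uses an artificial edge costs more than any perfect matching of $G$.

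The procedure EXTEND of the next section receives a $p$-blossom $U$ and the next pair $a,b$. It returns $U\cup\{a,b\}$ as a $q$-blossom, for a new potential $q$. Given this procedure, Lemma 1 shows that the following algorithm solves the problem.

> **MATCH**$(V,E,c)$
> Set $U=\{s\}$ and $p(s)=0$;
> for $i=1,\dots,n/2$, replace $(U,p)$ by EXTEND$(U,p,a_i,b_i)$;
> if $M(U,s)$ has an artificial edge, report that $G$ has no perfect matching;
> otherwise return $M(U,s)$.

## III. THE EXTENSION ALGORITHM

We work in the subgraph of $H$ induced by $W=U\cup\{a,b\}$. We call $U$ and the blossoms nested in it *old*. The procedure maintains a partition of $W$ into *nodes*, each stored like a blossom. Every node is *outer*, *inner* or *free*, and its vertices are described by the same word. The following structure is maintained.

* The outer and inner nodes are joined into a tree $T$ by edges of the graph. Every tree edge joins an outer node to an inner node, and every inner node meets exactly two tree edges.
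* The free nodes are grouped in pairs. The two nodes of a pair are joined by an edge called their *link*.
* Inner and free nodes are old blossoms.

A vertex receives its value $q(v)$ when it becomes outer. It then stays outer and keeps this value. For an edge $uv$ with $u$ outer and $v$ not outer, put
$$\mu(uv)=c(uv)+q(u)+p(v).$$

There are three kinds of move. Each available move has a *key* $\kappa$.

**GROW**$(f,X)$ is available when the edge $f$ joins an outer node to a free node $X$. Let $e$ be the link of $X$, and let $Y$ be its partner. The key is
$$\kappa=2\mu(f)-c_p(e). \tag{2}$$
Add $f,X,e,Y$ to $T$, making $X$ inner and $Y$ outer.

**EXPAND**$(X)$ is available when $X$ is an inner node with more than one vertex. Let $f$ be one of its tree edges and $e$ one of its ring edges. The key is again (2). The two tree edges at $X$ end in children $X'$ and $X''$. Since the ring is odd, it contains a path from $X'$ to $X''$ with an even number of edges (none if $X'=X''$). Replace $X$ in $T$ by this path, making its nodes alternately inner and outer, with $X'$ and $X''$ inner. The other children are consecutive on the ring and even in number. Make them free, linked in pairs by ring edges.

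**SHRINK**$(g)$ is available when the edge $g$ joins two different outer nodes. The key is
$$\kappa=c_q(g). \tag{3}$$
The edge $g$ closes an odd circuit in $T$. Merge the nodes of this circuit into one outer node, with the circuit as its ring.

In all three moves, a vertex $v$ that becomes outer receives the value
$$q(v)=p(v)+\kappa-\mu(f). \tag{4}$$
In GROW and EXPAND, $f$ is the edge named above. In SHRINK, it is a tree edge at the inner node that contained $v$.

Each move preserves the three structural conditions. For SHRINK, note that an inner node on the circuit has both of its tree edges on the circuit.

> **EXTEND**$(U,p,a,b)$
> Make $\{a\}$ and $\{b\}$ outer nodes and $U$ an inner node;
> for $x=a,b$: choose an edge $xv$ with $v\in U$ that minimizes $c(xv)+p(v)$, put it in $T$, and set $q(x)=-c(xv)-p(v)$;
> while a move is available, perform one of least key, breaking ties arbitrarily;
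> return $(W,q)$.

The initial edges exist because $s\in U$. The correctness of EXTEND rests on the next proposition. Its $t$ and $\pi$ belong to the proof only and are never stored.

**Proposition 1.** Initially and after each move, there are a number $t$ and a potential $\pi$ on $W$ such that:

* **(a)** $\pi=q$ on outer vertices, and $\pi-p$ is constant on each inner node and on the union of each free pair;
* **(b)** every node is a $\pi$-blossom of height at most $t$;
* **(c)** every edge between different nodes has $\pi$-level at least $t$, with equality for tree edges and links.

*Proof.* Initially let $\pi=q$ on $\{a,b\}$ and $\pi=p+t$ on $U$. By the choice of $q(a)$ and $q(b)$, the edges from $a$ and $b$ to $U$ satisfy (c). The level of $ab$ does not depend on $t$, and the height of $U$ is its $p$-height plus $2t$. So (a)–(c) hold if $t$ is sufficiently negative.

Now suppose that (a)–(c) hold and that a move is available. We first raise $t$ to the least key, and then perform the move.

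Increase $t$ by $\varepsilon\ge0$, and increase $\pi$ by $\varepsilon$ on inner nodes and by $\varepsilon/2$ on free nodes. Condition (a) persists, and every node remains a blossom. Call "level minus $t$" the *slack* of an edge between nodes, and "$t$ minus height" the slack of a node with more than one vertex. The slacks change as follows.

| Object | Change in slack |
|---|---|
| outer–outer edge, inner node | $-\varepsilon$ |
| outer–free edge | $-\varepsilon/2$ |
| outer–inner edge, free–free edge, free node | $0$ |
| inner–free edge | $+\varepsilon/2$ |
| inner–inner edge, outer node | $+\varepsilon$ |

Thus tree edges and links keep slack zero, and the slacks that decrease correspond exactly to the available moves. We compute these slacks. Write $\sigma$ for the constant $\pi-p$ on the inner node or free pair concerned.

* For SHRINK$(g)$, the slack of $g$ is $c_q(g)-t=\kappa-t$.
* For GROW$(f,X)$, the link gives $c_p(e)+2\sigma=t$. So the slack of $f$ is $\mu(f)+\sigma-t=(\kappa-t)/2$.
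* For EXPAND$(X)$, the tree edge gives $\mu(f)+\sigma=t$. So the slack of $X$ is $t-c_p(e)-2\sigma=\kappa-t$.

Hence every key is at least $t$, and we may raise $t$ to the least key without violating (b) or (c). The slack corresponding to the selected move is then zero.

We now perform the move, leaving $t$ and $\pi$ unchanged. Each edge $f$ used in (4) has level $t=\kappa$. So $\pi-p=\kappa-\mu(f)$ on the inner node or free pair that $f$ enters, and (4) sets $q(v)=\pi(v)$. Any new inner node or free pair lies within a former inner node or free pair. Therefore (a) is preserved.

It remains to check (b) and (c). In GROW, the nodes are unchanged and both new tree edges have level $t$. In EXPAND, $X$ has height exactly $t$, so (B1) and (B2) give (b) for its children and (c) for the edges between them. In SHRINK, all edges of the circuit have level $t$, so (b) and (c) give (B1) and (B2) for the new node, with height $t$. ∎

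**Theorem 1.** EXTEND stops after $O(n)$ moves, and $W$ is then a $q$-blossom. Consequently MATCH is correct.

*Proof.* Each GROW or SHRINK makes at least one more vertex outer, and each EXPAND destroys one of the $O(n)$ old blossoms. This bounds the number of moves.

When no move is available, every inner node is a single vertex, and every edge leaving an outer node ends at an inner vertex. If there are $k$ inner nodes, then $T$ has $2k$ edges and hence $k+1$ outer nodes.

Suppose that $s$ is not outer. Then each outer node is an odd subset of $W-s$, so one of the disjoint edges $a_ib_i$ leaves it. These edges end at $k+1$ distinct inner vertices, which is impossible.

So $s$ is outer. Since $s$ is adjacent to every other vertex, there is no free node and no second outer node. Hence $k=0$, and $W$ is a single outer node. By Proposition 1(a) and (b), it is a $q$-blossom. ∎

## IV. AN $O(|V|^3)$ IMPLEMENTATION

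We first describe the records common to both implementations. Only $O(n)$ nodes appear during a call of EXTEND, since each is an old blossom, $\{a\}$, $\{b\}$, or the result of a SHRINK.

Each node records its size and status, together with its link if it is free and its two tree edges if it is inner. We root $T$ at the node containing $a$, and every other node of $T$ records the edge to its parent. Each vertex carries a *name* that points to its current node. When a node is split or several nodes are merged, the largest part keeps its name and the vertices of the other parts are renamed.

After the initialization and after each move, we *scan* the edges at all vertices that have just become outer. In this way we maintain, for each vertex $v$ that is not outer,
$$\beta(v)=\min\{\mu(uv): u\text{ outer},\ uv\text{ an edge}\},$$
together with an edge attaining it. The minimum of an empty set is $\infty$. By (2), a best GROW into a free node $X$ is found by minimizing $\beta$ over $X$.

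**Proposition 2.** Apart from the selection of moves, a call of EXTEND takes $O(m+n\log n)$ time and $O(n+m)$ storage.

*Proof.* Each edge is scanned at most twice, and (4) is evaluated at most once per vertex.

The node containing a given vertex is split only before the vertex becomes outer, and is merged only from then on. A renaming at least halves the size of that node in the first period, and at least doubles it in the second. So each vertex is renamed $O(\log n)$ times.

GROW changes $T$ in constant time. EXPAND identifies $X'$ and $X''$ from the new names, and sets up the path and the links by walking around the ring. SHRINK climbs toward the root from the two ends of $g$ alternately, marking nodes, until one climb reaches a node marked by the other. This finds the circuit in time proportional to its length. The new node inherits the parent edge, if any, of the highest node on the circuit. Each move therefore updates $T$ in time proportional to the number of nodes it creates or destroys, plus a constant. This totals $O(n)$. ∎

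For the cubic bound, we find the best GROW and the best EXPAND by inspecting all vertices and nodes, in $O(n)$ time per move.

To find the best SHRINK, we give each outer node $X$ a list $L(X)$ of edges from $X$ to other outer nodes. The list is built when $X$ appears as an outer node, once the move is complete:

1. Collect the lists of any outer nodes that were merged into $X$, and all edges from newly outer vertices of $X$ to outer vertices.
2. Discard the edges inside $X$.
3. Using a table indexed by names, keep only one edge of least $q$-level to each other outer node.
4. Record an edge of least $q$-level in the resulting list.

**Theorem 2.** With this implementation, MATCH solves the minimum-cost perfect matching problem in $O(|V|^3)$ time and $O(|V|+|E|)$ storage.

*Proof.* We claim that for any two adjacent outer nodes, one of their two lists contains an edge of least $q$-level between them. Consider such an edge just after a move. If one of its ends is newly outer, it is collected in step 1. Otherwise it joined two outer nodes before the move, and by induction an equally good edge was on one of their lists. Steps 2 and 3 preserve such an edge, which proves the claim.

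The edges of $L(X)$ continue to leave $X$ for as long as $X$ is a node. So the best SHRINK is the best of the recorded edges, and is found in $O(n)$ time.

Each of the $O(n)$ lists has at most $n$ entries and is collected at most once. Building all lists thus takes $O(n^2+m)=O(n^2)$ time. At any moment an edge is on at most two lists, so the storage is linear.

By Theorem 1 and Proposition 2, a call of EXTEND takes $O(n^2)$ time. There are $n/2$ calls, and computing $M(U,s)$ takes $O(n^2)$ further time. ∎

## V. AN $O(|V||E|\log|V|)$ IMPLEMENTATION

At the start of a call, number the vertices of $U$ in depth-first order of the nesting, so that every old blossom is an interval. Store the values $\beta(v)$, with their edges, in this order at the leaves of a balanced binary tree. Let each internal position hold the minimum of the two below it. The shape of this tree never changes. Changing one $\beta(v)$ takes $O(\log n)$ time. So does minimizing $\beta$ over an old blossom, because an interval is a union of $O(\log n)$ subtrees.

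We keep moves in one binary heap, ordered by key. After the initialization and after each move, we insert:

1. the SHRINK or GROW, if any, that is available for each edge just scanned;
2. EXPAND$(X)$, for each newly inner node $X$ with more than one vertex;
3. a best GROW into each newly free node $X$, if there is one, found by minimizing $\beta$ over $X$.

To select a move, we remove entries of least key until we obtain one that is still available. If the heap runs out, the call ends. Availability is tested in constant time, by comparing names for SHRINK and by reading the status of the old blossom $X$ for GROW and EXPAND.

**Theorem 3.** With this implementation, MATCH solves the minimum-cost perfect matching problem in $O(|V||E|\log|V|)$ time and $O(|V|+|E|)$ storage.

*Proof.* During a call, values of $p$ and $q$ are never altered. A node keeps its link while it is free and its tree edges while it is inner. So the key of a move is constant while the move is available. A move that ceases to be available never becomes available again, because outer nodes are never split and an old blossom never returns to a status it has left.

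By rules 1 and 2, the heap contains every available SHRINK and EXPAND. It also contains a best GROW into each free node $X$ that admits one. Rule 3 accounts for the outer vertices present when $X$ became free, and rule 1 for the later ones. Thus the selected move has least key.

A call makes $O(m)$ insertions by rule 1 and $O(n)$ by rules 2 and 3, and it makes no more removals than insertions. It also makes $O(m)$ changes to $\beta$ and $O(n)$ interval minimizations. Each of these operations takes $O(\log n)$ time, and the heap holds $O(m)$ entries.

With Proposition 2 and $n\le 2m$, a call therefore takes $O(m\log n)$ time and linear storage. There are $n/2$ calls, and computing $M(U,s)$ takes $O(n^2)=O(nm)$ further time. ∎

## VI. INTERPRETATION AND POSTOPTIMALITY

The count (1) does not depend on $v$, so neither does the total level of $M(B,v)$. It follows that, up to one additive constant, $p(v)$ is the least cost of a perfect matching of $U-v$. MATCH is thus a recurrence for these optimal costs, which are the values studied in [2, 6].

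Ball and Derigs [1, Section VII] handle a change in the costs at one vertex $r$ by introducing two artificial vertices and running two searches. A variant of their device needs one call of EXTEND, provided that $K$ was chosen large enough for the new costs as well. Add to $G$ a vertex $a$ joined only to $r$, at cost $0$, and a vertex $b$ joined to the neighbors of $r$, at the new costs. Every perfect matching of the enlarged graph contains $ar$, and its other edges form a perfect matching of the altered graph with $b$ in the role of $r$. Running MATCH on the enlarged graph, with $a,b$ as the last pair, amounts to adding one call to the completed run and recomputing $M(U,s)$.
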